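\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf On the Approximability of Explicit Sums of Monotone $k$-Submodular Functions under a Knapsack Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider knapsack-constrained maximization of a sum of non-negative monotone $k$-submodular functions, each given by its table of values. We prove that it is NP-hard to achieve ratio $0.628<1-\frac1e$ for any $k\ge 11$, and NP-hard to exceed $\frac12+O(\frac{\log k}{k\log\log k})$ as $k$ grows. We also prove that the value-oracle barrier $\frac{k}{2k-1}$ does not hold for such sums. For every fixed $k\ge30$, we give a deterministic polynomial-time $(\frac{k}{2k-1}+\eps_k)$-approximation algorithm, where $\eps_k\ge 2^{-O(k)}$ does not depend on the arity of the terms. Unless $\mathrm P=\mathrm{NP}$, this determines the best advantage over $\frac12$ for such sums up to a factor $O(\log k/\log\log k)$.
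\end{abstract}

\section{Introduction}

In $k$-submodular maximization, one selects items and gives each selected item one of $k$ indices. Tang, Wang and Chan \cite{TWC} introduced the monotone problem with a knapsack constraint, and gave a $(\frac12-\frac1{2e})$-approximation algorithm. They noted the jump from the ratio $1-\frac1e$ available for $k=1$, and asked for a ratio that decreases gradually with $k$. The known limits on such improvements below $1-\frac1e$ count queries to a hidden function. They do not apply to an algorithm that can read a description of the objective.

For a finite set $V$ of items, a \emph{solution} is a set $S\subseteq V\times[k]$ in which no item occurs twice. Let $\mathscr S$ be the family of solutions, and let $U(S)$ be the set of items occurring in $S$. For $f:\mathscr S\to\mathbb R$ and $a\notin U(S)$, write
$$\Delta_{a,i}(S):=f(S\cup\{(a,i)\})-f(S).$$
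The function $f$ is \emph{monotone} if all these marginal gains are non-negative. By a theorem of Ward and \v{Z}ivn\'y \cite{WZ}, a monotone function is \emph{$k$-submodular} exactly when
$$\Delta_{a,i}(S)\ge\Delta_{a,i}(S')\quad\text{for all solutions } S\subseteq S',\ a\notin U(S'),\ i\in[k].$$
Given costs $c_a\in\mathbb N$ and a budget $B$, and writing $c(S)=\sum_{a\in U(S)}c_a$, the problem is
\begin{equation}\label{pro}
\max\{f(S): S\in\mathscr S,\ c(S)\le B\}.
\end{equation}
We call $f$ an \emph{explicit sum} if it is given as $f=f_1+\dots+f_M$, where each term $f_\ell$ is non-negative, monotone and $k$-submodular, depends only on the items of a set $V_\ell\subseteq V$, and is listed as a table of $(k+1)^{|V_\ell|}$ rational numbers. The \emph{arity} is $\max_\ell|V_\ell|$.

In this note, we bound the best polynomial-time ratio for explicit sums from both sides. Theorem \ref{thm:hard} shows that, unless $\mathrm P=\mathrm{NP}$, it is below $0.628$ for $k\ge11$ and is at most $\frac12+O(\frac{\log k}{k\log\log k})$. One might expect the true value to be the oracle barrier $\frac{k}{2k-1}=\frac12+\frac1{4k-2}$, at least as the arity tends to infinity. Theorem \ref{thm:alg} shows that this is false for every $k\ge30$: linear programming beats that barrier by a small amount that depends on $k$ alone.

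\medskip\noindent\textbf{Related works.} Two lines of research are closest to our results.

\noindent\emph{$k$-submodular maximization.} Without a constraint, the greedy algorithm has ratio $\frac12$ for monotone functions \cite{WZ}. Iwata, Tanigawa and Yoshida \cite{ITY} obtained $\frac k{2k-1}$, and showed that beating $\frac{k+1}{2k}$ by a constant takes exponentially many value queries. Chen \cite{Chen} recently lowered this barrier to $\frac{k}{2k-1}$. Both barriers apply to (\ref{pro}), since the budget may be large. For the knapsack constraint, the ratio of \cite{TWC} was raised to $\frac12(1-e^{-2})$ by Xiao \emph{et al.} \cite{XLZL}, to $\frac12-\eps$ by Huang, Wang and Zhou \cite{HWZ}, and to $\frac12$ by Wang \cite{Wang}. We know of no earlier ratio above $\frac12$ for explicit sums under a knapsack constraint, and of no earlier NP-hardness below $1-\frac1e$.

\noindent\emph{Explicit submodular functions.} For $k=1$, Sviridenko's ratio $1-\frac1e$ \cite{Svi} is optimal already for coverage functions, unless $\mathrm P=\mathrm{NP}$ \cite{Feige}. Dobzinski and Vondr\'ak \cite{DV} turned symmetry-gap oracle bounds into computational hardness, but their functions are evaluated by a decoding procedure and are not sums of small tables. For sums of non-monotone submodular terms, hardness was proved by Feige, Mirrokni and Vondr\'ak \cite{FMV} and by Austrin \cite{Aus}, who left open whether the oracle barrier can be reached. Our reduction follows Austrin's plan of finding a term that is large on a pairwise independent code and small on a random word. On the algorithmic side, Feige and Vondr\'ak \cite{FV} used a linear program to beat the value-oracle barrier for submodular welfare when demand queries are available.

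\section{Preliminaries}

Throughout, $f$ is monotone and $k$-submodular. We assume that $f$ and its terms vanish on $\varnothing$, since a guarantee for $f-f(\varnothing)$ implies the same guarantee for a non-negative $f$. We put
$$p=\frac1k,\qquad q=1-p,\qquad \alpha=\frac1{1+q}=\frac k{2k-1}.$$

For $\gamma\in\mathbb R_{\ge0}^{V\times[k]}$, let $|\gamma_a|=\sum_i\gamma_{a,i}$. Let $P$ be the set of such vectors with $|\gamma_a|\le1$ for all $a$. We identify solutions with the $0/1$ points of $P$. For $u\in\mathbb R^V$, the vector $u\circ\gamma$ has entries $u_a\gamma_{a,i}$.

The \emph{multilinear extension} $F(\gamma)$ is the expected value of $f$ when each item $a$ independently receives index $i$ with probability $\gamma_{a,i}$, and is left out with probability $1-|\gamma_a|$. Its first partial derivatives are expected marginal gains, so they are non-negative on $P$. Its second partial derivatives are non-positive, and vanish when both coordinates belong to the same item. Hence $F$ is concave along non-negative directions. In particular, $F(s\gamma)\ge sF(\gamma)$ for $s\in[0,1]$, and $\gamma\cdot\nabla F(\gamma)\le F(\gamma)$.

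In what follows, $O$ is a random solution with an arbitrary distribution, and $x=\E\,O\in P$ is its vector of \emph{marginals}. The first lemma is a continuous form of the hybrid argument of \cite{WZ,ITY}; see also \cite{HWZ}.

\begin{lemma}\label{lem:path}
Let $\gamma(t)\in P$ and $m(t)\in[0,1]^V$ be smooth paths starting at $0$, with $\gamma'\ge0$ and $|\gamma_a'|\le m_a'$ for all $a$. Put $y(t)=\nabla F(\gamma(t))$ and $H(t)=\E F(\gamma(t)+(1-m(t))\circ O)$. Then $H(0)=\E f(O)$, and
$$-H'\le\sum_{a,i}x_{a,i}(m'_a-\gamma'_{a,i})\,y_{a,i},\qquad\quad H\le F(\gamma)+\sum_{a,i}(1-m_a)\,x_{a,i}\,y_{a,i}.$$
\end{lemma}
\begin{proof}
Let $\tilde y$ be the gradient of $F$ at $\gamma+(1-m)\circ O$. Then $0\le\tilde y\le y$, so
$$-H'=\E\sum_{a,i}(m_a'O_{a,i}-\gamma'_{a,i})\,\tilde y_{a,i}\le\E\sum_{a,i}O_{a,i}(m_a'-\gamma'_{a,i})\,y_{a,i}.$$
The second inequality is concavity along the direction $(1-m)\circ O$.
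\end{proof}

We will round $x$ using the weights $\omega_{a,i}=x_{a,i}/(q+x_{a,i})$. Jensen's inequality gives
\begin{equation}\label{eq:om1}
|\omega_a|\le\frac{|x_a|}{q+p|x_a|}\le1-q(1-|x_a|)\le 1,
\end{equation}
and therefore
\begin{equation}\label{eq:om2}
x_{a,i}(|\omega_a|-\omega_{a,i})=\omega_{a,i}\big((q+x_{a,i})|\omega_a|-x_{a,i}\big)\le q\,|\omega_a|\,\omega_{a,i}.
\end{equation}

Our reduction starts from a theorem of Chan. Let $\Gamma$ be a finite abelian group, and let $C$ be a subgroup of $\Gamma^r$. An instance of \textsc{Max}-$C$ has $r$ disjoint sets of variables and a list of constraints with weights summing to $1$. A constraint names one variable $v_j$ from the $j$-th set and a shift $b_j\in\Gamma$, for each $j$. Under an assignment $\sigma$, its \emph{word} is $(\sigma(v_j)-b_j)_{j}$, and it is satisfied if this word lies in $C$.

\begin{proposition}[\cite{Chan}]\label{prop:chan}
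Let $r\ge3$, and let $C$ be a proper subgroup of $\Gamma^r$ such that any two coordinates of a uniform element of $C$ are uniform on $\Gamma^2$. For every sufficiently small $\eta>0$, it is NP-hard to distinguish instances of \textsc{Max}-$C$ in which weight at least $1-\eta$ can be satisfied from those in which every assignment satisfies weight at most $|C|/|\Gamma|^r+\eta$.
\end{proposition}

\section{Hardness of approximation}

Fix a prime $r$ with $3\le r\le k$ and an integer $\tau$ with $1\le\tau\le r-2$. We view the plane $\mathbb Z_r^2$ as a set of item-index pairs, so that a solution is a set with at most one point in each column. A \emph{line} is the graph of one of the $r^2$ affine maps $\mathbb Z_r\to\mathbb Z_r$. Define
$$\lambda(n)=\sum_{j=0}^{n-1}\min\{j,\tau\},\qquad h(S)=(r-1)|S|-\sum_{\text{lines }L}\lambda(|S\cap L|).$$

\begin{lemma}\label{lem:h}
The function $h$ is non-negative, monotone and $r$-submodular.
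\end{lemma}
\begin{proof}
Adding a point $v$ in an unused column gains
$$r-1-\sum_{L\ni v}\min\{|S\cap L|,\tau\},$$
which does not increase when $S$ grows. Each point of $S$ lies on exactly one line through $v$, so the gain is at least $r-1-|S|\ge0$. Finally, $h(\varnothing)=0$.
\end{proof}

A word in $\mathbb Z_r^r$ is a solution that uses every column. Two distinct lines share at most one point, and $\lambda(0)=\lambda(1)=0$. So the value of $h$ on a line and its average over all words are, respectively,
$$h^*=r(r-1)-\lambda(r)\qquad\text{and}\qquad\bar h=r(r-1)-r^2\,\E\lambda(N),$$
where $N$ is binomial with parameters $r$ and $1/r$.

\begin{theorem}\label{thm:hard}
It is NP-hard to approximate (\ref{pro}) for explicit sums within any constant ratio larger than $\bar h/h^*$, even with arity at most $k$, unit costs and $B=|V|$. In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio $0.628$ for any $k\ge11$, and the best ratio is at most
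$$\frac12+O\Big(\frac{\log k}{k\log\log k}\Big).$$
\end{theorem}
\begin{proof}
The lines form a subgroup $C$ of $\mathbb Z_r^r$. It meets the hypothesis of Proposition \ref{prop:chan}, because two points in different columns lie on exactly one line. Given an instance of \textsc{Max}-$C$, let the items be its variables, with unit costs and $B=|V|$. For each constraint, add to $f$ the term
$$S\longmapsto h\big(\{(j,\ (i-b_j)\bmod r):(v_j,i)\in S\}\big),$$
multiplied by the weight of the constraint. The marginal gains of this term are marginal gains of $h$. By Lemma \ref{lem:h}, $f$ is therefore an explicit sum of arity $r$.

If an assignment satisfies weight at least $1-\eta$, then the corresponding solution has value at least $(1-\eta)h^*$.

Suppose instead that every assignment satisfies weight at most $r^{2-r}+\eta$. By monotonicity, some optimal solution uses all items, and so defines an assignment $\sigma$. For $u\in\mathbb Z_r^r$, subtract $u_j$ from the value of every variable in the $j$-th set. The new assignment satisfies exactly those constraints whose word under $\sigma$ lies in $u+C$. Thus, under $\sigma$, each of the $r^{r-2}$ cosets of $C$ receives weight at most $r^{2-r}+\eta$. Adding an affine map permutes the lines, so $h$ is constant on each coset. The optimum is therefore at most $(1+\eta r^{r-2})\bar h$. Taking $\eta$ small proves the first claim.

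For $r=11$ and $\tau=2$, we have $\lambda(n)=2n-3$ for $n\ge2$. Hence $h^*=91$, and
$$\E\lambda(N)=-1+3(10/11)^{11}+(10/11)^{10}>0.437.$$
This gives $\bar h<57.13$ and $\bar h/h^*<0.628$.

For large $k$, choose a prime $r\in[k/2,k]$ and the least $\tau$ with $(\tau+2)!\ge r$, so that $\tau=O(\log k/\log\log k)$. We have
$$\lambda(n)=\binom n2-\binom{\max\{n-\tau,0\}}2\ge\binom n2-\binom n{\tau+2}.$$
Since $\E\binom Nj=\binom rjr^{-j}\le1/j!$, it follows that $\bar h\le\binom r2+r$. Also $h^*\ge r(r-1-\tau)$. Thus
$$\frac{\bar h}{h^*}\le\frac{r+1}{2(r-1-\tau)}=\frac12+O\Big(\frac\tau k\Big).\qedhere$$
\end{proof}

\section{Rounding without constraint}

We now turn to the algorithm. Its main ingredient is the following lemma. The ratio $\alpha$ in it follows quickly from Lemma \ref{lem:path}. To go beyond $\alpha$, we show that near-equality almost determines the behavior of $F$ in the direction of one sample of $O$, and that this behavior is impossible for two independent samples at once.

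\begin{lemma}\label{lem:main}
Let $k\ge30$. There is $\eps_0\ge2^{-O(k)}$, depending only on $k$, with the following property. If $O$ always uses every item, and $\nu_{a,i}=\omega_{a,i}/|\omega_a|$, then
$$F(\nu)\ge(\alpha+\eps_0)\,\E f(O).$$
\end{lemma}
\begin{proof}
We may scale so that $\E f(O)=1$. Write $(1+q)F(\nu)=1+\eps$, and assume $\eps\le1$. We will show $\eps\ge2^{-O(k)}$. All constants hidden by $O(\cdot)$ in this proof are absolute.

Let $\hat O$ be an independent copy of $O$. For $t,z_1,z_2\ge0$ with $t+z_1+z_2\le1$, define
$$G(t,z_1,z_2)=\E F(t\nu+z_1O+z_2\hat O),$$
with partial derivatives $G_t,G_1,G_2$. This polynomial is non-decreasing and concave in each variable, and symmetric in $z_1,z_2$. With $w=1-t$ and $y(t)=\nabla F(t\nu)$, put
\begin{gather*}
\phi(t)=G(t,0,0),\qquad H(t)=G(t,w,0),\qquad D(t)=H(t)-\phi(t),\\
A(t)=G_1(t,0,0)=x\cdot y(t),\qquad b(t)=G_1(t,w,0).
\end{gather*}
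Concavity gives $b\le D/w\le A$.

\medskip\noindent\emph{Step 1: the marginals are nearly uniform.}
Apply Lemma \ref{lem:path} with $\gamma=t\nu$ and $m_a=t$. By (\ref{eq:om2}),
$$-H'\le q\sum_a|\omega_a|\,\nu_a\cdot y_a=q\phi'-q\sum_a(1-|\omega_a|)\,\nu_a\cdot y_a.$$
Since $H(0)=1$ and $H(1)=\phi(1)=F(\nu)$, we have
\begin{equation}\label{eq:int}
\int_0^1(q\phi'+H')\,dt=\eps.
\end{equation}
Hence $\eps\ge0$, and $\int_0^1\sum_a(1-|\omega_a|)\,\nu_a\cdot y_a\,dt\le\eps/q$.

Let $d_a=\max_i|x_{a,i}-p|$. The function $s/(q+s)$ has second derivative at most $-\frac15$ on $[0,1]$. Expanding it at $p$ and using $|x_a|=1$ gives $1-|\omega_a|\ge d_a^2/10$. Also $x\le2\nu$ and $\int_0^1\nu\cdot y\,dt=\phi(1)\le2$. By the Cauchy--Schwarz inequality, the function
$$\rho(t)=\sum_ad_a\,x_a\cdot y_a(t)\qquad\text{satisfies}\qquad\int_0^1\rho\,dt=O(\sqrt\eps).$$
Finally, $q+x_{a,i}$ lies in $[\max\{q,1-d_a\},1+d_a]$, and $|\omega_a|$ lies in $[1/(1+d_a),1]$. Therefore
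\begin{equation}\label{eq:near}
\nu_{a,i}=(1+O(d_a))\,x_{a,i},\qquad\nu_{a,i}=p+O(d_a),\qquad\nu_{a,i}x_{a,i}=p^2+O(d_a).
\end{equation}

\medskip\noindent\emph{Step 2: one sample.}
Let $\tilde y$ be the gradient of $F$ at $t\nu+z_1O+z_2\hat O$, so that $0\le\tilde y\le y(t)$ and $G_t=\E\,\nu\cdot\tilde y$. Keeping only the coordinates used by $O$, and applying (\ref{eq:near}), we get
$$G_t\ge\E\sum_{a,i}\nu_{a,i}O_{a,i}\tilde y_{a,i}\ge pG_1-O(\rho).$$
At the point $(t,w,0)$ we have $-H'=G_1-G_t$. Also $A\le\phi'+O(\rho)$ by (\ref{eq:near}). So, for an absolute constant $C_0$,
$$-H'/q\ \le\ b+C_0\rho\ \le\ D/w+C_0\rho\ \le\ A+C_0\rho\ \le\ \phi'+2C_0\rho.$$
By (\ref{eq:int}), the integrals of the two ends differ by $O(\sqrt\eps)$. Consequently,
\begin{equation}\label{eq:L1}
-H'/q,\ \ b,\ \ D/w,\ \ A,\ \ \phi'\quad\text{are within $O(\sqrt\eps)$ of one another in }L^1[0,1].
\end{equation}
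In particular, $D'=-(1+q)D/w+\xi$ for some $\xi$ with $\|\xi\|_1=O(\sqrt\eps)$. As $D(0)=1$, for all $t<1$,
\begin{equation}\label{eq:D}
D(t)=w^{1+q}+\int_0^t\Big(\frac{1-t}{1-s}\Big)^{1+q}\xi(s)\,ds=w^{1+q}+O(\sqrt\eps).
\end{equation}

\medskip\noindent\emph{Step 3: two samples.}
Now keep the coordinates used by $O$ or by $\hat O$. Since $\E\,O_{a,i}\hat O_{a,i}=x_{a,i}^2$, (\ref{eq:near}) gives
\begin{equation}\label{eq:two}
G_t\ge\E\sum_{a,i}\nu_{a,i}(O_{a,i}+\hat O_{a,i}-O_{a,i}\hat O_{a,i})\,\tilde y_{a,i}\ge p(G_1+G_2)-p^2A-O(\rho).
\end{equation}
From here on the variable is $w$, a dot denotes $d/dw$, and functions of $t$ are evaluated at $t=1-w$. Split $w=z_1+z_2$ along the path
$$(z_1,z_2)=\begin{cases}(w/2,\ w/2),&0\le w\le\frac14,\\[2pt]\big(\frac18+q(w-\frac14),\ \frac18+p(w-\frac14)\big),&\frac14\le w\le1.\end{cases}$$
Note that $\dot z_1,\dot z_2\ge p$. Let $K(w)=G(t,z_1,z_2)$, and let $\Pi=H-K$ be the loss caused by splitting. Concavity gives $G(t,0,z_2)\ge\phi+z_2D/w$, and then
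$$G_1(t,z_1,z_2)\le\frac{K-G(t,0,z_2)}{z_1}\le\frac Dw-\frac\Pi{z_1}.$$
Likewise $G_2\le D/w-\Pi/z_2$. Put $\kappa=(\dot z_1-p)/z_1+(\dot z_2-p)/z_2\ge0$. By (\ref{eq:two}),
$$\dot K=-G_t+\dot z_1G_1+\dot z_2G_2\le p^2A+(1-2p)\frac Dw-\kappa\Pi+O(\rho).$$

By (\ref{eq:L1}) and averaging, there is $\delta\in[2^{-4k-3},2^{-4k-2}]$ such that $A-b=O(\sqrt\eps/\delta)$ at $w=\delta$. Since $K\le\phi+wA$ and $H\ge\phi+wb$, we get $\Pi(\delta)\ge-O(\sqrt\eps)$. Next, $\dot\Pi=-H'-\dot K$ and $q-p^2-(1-2p)=pq$. Using (\ref{eq:L1}) and (\ref{eq:D}), we obtain
\begin{equation}\label{eq:ode}
\dot\Pi\ge pq\,w^q+\kappa\Pi-\zeta\quad\text{on }[\delta,1],\qquad\text{where }\int_\delta^1|\zeta|\,dw=O(\sqrt\eps/\delta).
\end{equation}

\medskip\noindent\emph{Step 4: comparing two bounds on $\Pi(1)$.}
Let $\Pi_0$ solve $\dot\Pi_0=pq\,w^q+\kappa\Pi_0$ with $\Pi_0(\delta)=0$. The integrating factor satisfies
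$$\exp\int_\delta^1\kappa\,dw\le\frac{z_1(1)z_2(1)}{(\delta/2)^2}\le\delta^{-2},$$
so (\ref{eq:ode}) implies
\begin{equation}\label{eq:cmp}
\Pi(1)\ge\Pi_0(1)-O(\sqrt\eps/\delta^3).
\end{equation}

On $[\delta,\frac14]$ we have $\kappa=(2-4p)/w$, and hence
$$\Pi_0(w)=\frac q3\,w^{2-p}\big(1-(\delta/w)^{3p}\big).$$
As $(4\delta)^{3p}\le2^{-12}$, this gives $\Pi_0(\frac14)\ge0.999\,q/48$.

On $[\frac14,1]$ we have $\kappa=(q-p)/z_1$. Let $J=qz_1u$, where $u=\frac16+\frac23p(w-\frac14)$, so that $J(\frac14)=q/48$. Since $u\le\frac43z_2\le z_2+\frac13z_1$,
$$\dot J-\kappa J=pq\big(u+\tfrac23z_1\big)\le pq\,w\le pq\,w^q.$$
It follows that
$$\Pi_0(1)\ge0.999\,J(1)=0.999\cdot\frac{(1-p)(7-6p)(1+3p)}{48}\ge\frac{7+8p-33p^2-0.01}{48}.$$

On the other hand, at $w=1$ we have $H=1$ and $K\ge G(0,z_1,0)\ge z_1$. Thus $\Pi(1)\le z_2(1)=(6+36p)/48$. For $p\le\frac1{30}$,
$$\Pi_0(1)-\Pi(1)\ge\frac{0.99-28p-33p^2}{48}\ge\frac{0.02}{48}.$$
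Together with (\ref{eq:cmp}), this gives $\eps=\Omega(\delta^6)\ge2^{-O(k)}$.
\end{proof}

\section{Knapsack constraint}

To respect the budget, the rounding should select each item $a$ with probability at most $|x_a|$. We first show that ratio $\alpha$ can be reached with some probability to spare.

\begin{lemma}\label{lem:spare}
Let $k\ge30$, and suppose that $|x_a|<1$ for all $a$. There is $\gamma\in P$, determined by $x$, such that $F(\gamma)\ge\alpha\,\E f(O)$ and $1-|\gamma_a|\ge(1-|x_a|)(1+|x_a|/8)$ for all $a$.
\end{lemma}
\begin{proof}
Fix an item, omit its subscript, and write $X=|x_a|$. Starting from $m(0)=0$ and $\gamma(0)=0$, define
$$m'=\frac{X(1-m)}{q(1-X)+t(1+qX)},\qquad\gamma_i'=\frac{x_i\,\big(1-m+(1-t)m'\big)}{q+t+(1-t)x_i}.$$
The first equation has the solution
$$1-m(t)=\Big(1+\frac{t(1+qX)}{q(1-X)}\Big)^{-X/(1+qX)}.$$
By Jensen's inequality,
$$\sum_i\gamma_i'\le\frac{X\big(1-m+(1-t)m'\big)}{q+t+(1-t)pX}=m',$$
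so Lemma \ref{lem:path} applies. For $\Psi(t)=(q+t)F(\gamma(t))+(1-t)H(t)$, its two inequalities give
$$\Psi'\ge\sum_{a,i}y_{a,i}\Big[\big(q+t+(1-t)x_{a,i}\big)\gamma'_{a,i}-x_{a,i}\big(1-m_a+(1-t)m_a'\big)\Big]=0.$$
Hence $(1+q)F(\gamma(1))=\Psi(1)\ge\Psi(0)=\E f(O)$. Moreover,
$$\ln\frac{1-m(1)}{1-X}=\frac{-(1-pX)\ln(1-X)-X\ln(1+1/q)}{1+qX}\ge\frac X8,$$
because $-\ln(1-X)\ge X/(1-X/2)$ and $\ln(1+1/q)\le\frac34$. Take $\gamma=\gamma(1)$.
\end{proof}

The spare probability yields a gain on items whose marginals sum to noticeably less than $1$, and Lemma \ref{lem:main} yields a gain on the others.

\begin{lemma}\label{lem:round}
Fix $k\ge30$. There are constants $\theta\in[0,1]$ and $\eps_k\ge2^{-O(k)}$, and a polynomial-time procedure that maps a rational $x\in P$ to points $\gamma^1,\gamma^2\in P$ with $|\gamma^1_a|,|\gamma^2_a|\le|x_a|$ for all $a$, such that
$$(1-\theta)F(\gamma^1)+\theta F(\gamma^2)\ge(\alpha+\eps_k)\,\E f(O)$$
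for every $f$ and every random solution $O$ with marginals $x$.
\end{lemma}
\begin{proof}
We may assume $\eps_0\le\frac1{10}$. Put $\eta=\eps_0/2$ and $\eta_1=\eta^2/200$. First replace $O$ by $\varnothing$ with probability $\eta_1$. This multiplies $x$ and $\E f(O)$ by $1-\eta_1$; we keep the same notation. Call an item \emph{light} if $|x_a|\le1-\eta$, and \emph{heavy} otherwise. Split $O$ accordingly into $O_{\rm l}$ and $O_{\rm h}$. By diminishing marginal gains, $f(O)\le f(O_{\rm l})+f(O_{\rm h})$.

\medskip\noindent\emph{The first point.} Let $\gamma^0$ equal $\omega/10$ on light items and $0$ on heavy items. Apply Lemma \ref{lem:path} to the path $t\gamma^0$, with $m_a=t|\gamma_a^0|$. Writing $u_a=1-|\gamma^0_a|$, we get from (\ref{eq:om1}) and (\ref{eq:om2}) that
\begin{equation}\label{eq:pre}
\E F(\gamma^0+u\circ O)\ge\E f(O)-q(1-q\eta)F(\gamma^0).
\end{equation}
The same inequality holds with $O_{\rm l}$ in place of $O$. Since $x\le20\gamma^0$ on light items, the second inequality of Lemma \ref{lem:path} then gives
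\begin{equation}\label{eq:light}
\E f(O_{\rm l})\le2F(\gamma^0)+20\,\gamma^0\cdot\nabla F(\gamma^0)\le22F(\gamma^0).
\end{equation}

Let $\gamma$ be the point of Lemma \ref{lem:spare}, and put $\gamma^1=\gamma^0+u\circ\gamma$. With $X=|x_a|$, we have $|\gamma^0_a|\le X/9$, and so
$$1-|\gamma^1_a|=u_a(1-|\gamma_a|)\ge(1-X/9)(1+X/8)(1-X)\ge1-X.$$
The map $z\mapsto F(\gamma^0+u\circ z)-F(\gamma^0)$ is affine in each item's coordinates, and has non-negative first and non-positive second derivatives. So it is the multilinear extension of a monotone $k$-submodular function. Applying Lemma \ref{lem:spare} to this function, and then (\ref{eq:pre}) and (\ref{eq:light}), we obtain
\begin{align}
F(\gamma^1)&\ge\alpha\,\E F(\gamma^0+u\circ O)+\alpha qF(\gamma^0)\nonumber\\
&\ge\alpha\,\E f(O)+\alpha q^2\eta F(\gamma^0)\ \ge\ \alpha\,\E f(O)+\frac\eta{48}\,\E f(O_{\rm l}).\label{eq:g1}
\end{align}

\noindent\emph{The second point.} Complete $O_{\rm h}$ by giving index $1$ to every unused heavy item. This does not decrease its value, and the new marginals are determined by $x$. Let $\nu$ be the point of Lemma \ref{lem:main} for these marginals on the heavy items, extended by $0$ to the light items. Put $\gamma^2=(1-\eta)\nu$. Then $|\gamma^2_a|\le|x_a|$, and
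\begin{equation}\label{eq:g2}
F(\gamma^2)\ge(1-\eta)(\alpha+2\eta)\,\E f(O_{\rm h})\ge(\alpha+\eta)\,\E f(O)-\E f(O_{\rm l}).
\end{equation}

Combining (\ref{eq:g1}) and (\ref{eq:g2}) with $\theta=\eta/(48+\eta)$ cancels $\E f(O_{\rm l})$, and gives ratio at least $\alpha+\eta^2/49$.

It remains to compute the points. Taking $\eta$ rational, only $\gamma^1$ needs to be approximated. Since $|x_a|\le1-\eta_1$, each $\gamma_{a,i}$ is $x_{a,i}$ times the integral of an explicit positive function, whose upper bound, lower bound and Lipschitz constant depend only on $k$. Numerical integration therefore gives a rational point between $(1-\eta_1)\gamma^1$ and $\gamma^1$. This loses another factor of at most $1-\eta_1$, and $(1-\eta_1)^2(\alpha+\eta^2/49)\ge\alpha+\eta^2/100$. Take $\eps_k=\eta^2/100$.
\end{proof}

For an explicit sum $g=\sum_\ell g_\ell$ and a budget $B'$, we use the standard relaxation by concave closures (cf.\ \cite{CCPV}). It has a point $x\in P$ and, for each term, a probability distribution $\mu_\ell$ on the solutions over $V_\ell$:
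\begin{equation}\label{lp}
\begin{aligned}
\max\quad&\sum_\ell\E_{S\sim\mu_\ell}\,g_\ell(S)\\
\text{s.t.}\quad&\Pr_{S\sim\mu_\ell}[(a,i)\in S]=x_{a,i}\quad\text{for all }\ell,\ a\in V_\ell,\ i\in[k],\qquad\sum_ac_a|x_a|\le B'.
\end{aligned}
\end{equation}
This linear program has size polynomial in the total size of the tables. Algorithm \ref{alg} combines it with partial enumeration \cite{Svi} and pipage rounding \cite{AS}. For a solution $Y$, define on the items outside $U(Y)$ the function
$$f_Y(S)=f\big(Y\cup\{(a,i)\in S:\Delta_{a,i}(Y)\le f(Y)/3\}\big)-f(Y).$$
Fixing $Y$ and ignoring a fixed set of pairs preserves non-negative and diminishing marginal gains in each term. Hence $f_Y$ is an explicit sum. Its multilinear extension $F_Y$ can be evaluated exactly from the tables.

\begin{algorithm}[H]
\caption{\bf LP rounding for (\ref{pro})}\label{alg}
\begin{algorithmic}[1]
\STATE Let $S_A$ be a best feasible solution of size at most $3$.
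\FOR{every feasible solution $Y$ of size $3$}
\STATE Solve (\ref{lp}) for $g=f_Y$ and $B'=B-c(Y)$, obtaining $x$.
\STATE Compute $\gamma^1,\gamma^2$ by Lemma \ref{lem:round}, and let $\gamma$ be the one with larger $F_Y$.
\STATE Round $\gamma$ to a solution $S$ with $c(S)\le B'$ and $f_Y(S)\ge F_Y(\gamma)-f(Y)/3$.
\STATE Replace $S_A$ by $Y\cup S$ if this increases $f$.
\ENDFOR
\RETURN $S_A$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For every fixed $k\ge30$, Algorithm \ref{alg} runs in deterministic polynomial time on explicit sums of any arity, and has approximation ratio $\frac k{2k-1}+\eps_k$ for (\ref{pro}), where $\eps_k\ge2^{-O(k)}$ depends only on $k$.
\end{theorem}
\begin{proof}
We first implement Line 5. Write $\gamma=u\circ\nu$, where $u_a=|\gamma_a|$ and $|\nu_a|=1$. Then $\sum_ac_au_a\le B'$. Set $u_a=1$ for items of cost $0$. As a function of $u$, the value $F_Y(u\circ\nu)$ is multilinear with non-positive mixed derivatives. It is therefore convex along any line that raises one coordinate and lowers another at constant total cost. While $u$ has two fractional coordinates, move along such a line to its better endpoint in $[0,1]^V$. Each move makes a coordinate integral. Then set the remaining fractional coordinate, if any, to $0$. This loses at most $f(Y)/3$, which bounds every marginal gain of $f_Y$. Finally, fix the indices one at a time by conditional expectations. All steps take polynomial time.

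Let $T$ be an optimal solution. Line 1 handles $|T|\le3$, so suppose $|T|>3$. Build $Y\subseteq T$ by three times adding a pair of $T$ with largest marginal gain. For $(a,i)\in T\setminus Y$, the gain $\Delta_{a,i}(Y)$ is at most each of these three gains, and hence at most $f(Y)/3$. So $f_Y(T\setminus Y)=f(T)-f(Y)$, and in the iteration for $Y$ the value of (\ref{lp}) is at least $f(T)-f(Y)$.

Extend each $\mu_\ell$ to a distribution with marginals $x$ by sampling the items outside $V_\ell$ independently. The points $\gamma^1,\gamma^2$ depend only on $x$, so we can apply Lemma \ref{lem:round} to each term and add the inequalities. This gives $F_Y(\gamma)\ge(\alpha+\eps_k)(f(T)-f(Y))$. Since $\alpha+\eps_k\le\frac23$,
$$f(S_A)\ge f(Y)+f_Y(S)\ge\tfrac23f(Y)+(\alpha+\eps_k)\big(f(T)-f(Y)\big)\ge(\alpha+\eps_k)f(T).\qedhere$$
\end{proof}

\section{Discussions}

Tang, Wang and Chan \cite{TWC} traced the jump in their ratio to the choice of indices. Theorem \ref{thm:hard} shows that, for $k\ge11$, this choice alone rules out $1-\frac1e$ unless $\mathrm P=\mathrm{NP}$, since the budget in our instances never binds. The parameter $\tau$ connects the two familiar constants: as $r\to\infty$, the ratio $\bar h/h^*$ tends to $1-\frac1e$ for $\tau=1$, and this limit tends to $\frac12$ as $\tau$ grows.

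Theorem \ref{thm:alg} is consistent with Chen's oracle bound \cite{Chen}, whose hard function would need an exponentially large table. That function hides a single good solution. A hard term for our algorithm must instead be large on a whole distribution of solutions with nearly uniform marginals. Steps 3 and 4 of Lemma \ref{lem:main} show that, for $k\ge30$, this requirement is strictly stronger.

We have not determined the exact ratio for explicit sums. Our gain $\eps_k$ is exponentially small, and we do not know whether the oracle barrier can be beaten for $3\le k<30$. We also do not know whether the factor $\log k/\log\log k$ in Theorem \ref{thm:hard} is necessary. If it is, an algorithm attaining it cannot rest on a guarantee like Lemma \ref{lem:round}, in which the rounding sees only the marginals. To see this, take two items and a shift $s\in\mathbb Z_k$. Give value $2$ to solutions that use both items with indices differing by $s$, and value $1$ to all other nonempty solutions. The uniform distribution on the $k$ optimal solutions has uniform marginals for every $s$. Averaging over $s$, any rounding based on these marginals has ratio at most $\frac12+\frac1{2k}$.

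\end{document}
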